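# Second-Order Cumulants Suffice for Causal Discovery in Poisson Branching Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts often influence one another by branching: each event of one type triggers an event of another type with some probability. The Poisson Branching Structural Causal Model (PB-SCM) describes this mechanism, and its known identifiability results rely on high-order cumulants or on the generating function. We show that means and covariances already determine the whole distribution of a PB-SCM, at every parameter value. They therefore identify the skeleton and every edge direction that any method can identify. The proof yields a polynomial-time algorithm that needs $O(\beta^{-8}\log n)$ samples for $n$ variables and minimum edge strength $\beta$, under boundedness conditions. This rate is minimax optimal. We also give a necessary and sufficient condition for identifying the causal order of a pair when all other variables are hidden. In that setting the required cumulant order can be exponential in $n$.

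## 1 Introduction

Infections, network alarms and purchases are all recorded as counts, and one often wants to know which counts drive which. An online shop, for example, may wish to learn from its logs whether searches lead to purchases.

Conditional independence determines a causal graph only up to Markov equivalence (Spirtes, Glymour, and Scheines 2000), so further progress needs a model. Poisson Bayesian networks are identifiable through overdispersion (Park and Raskutti 2015). Linear models are identifiable from covariances under conditions on the error variances (Peters and Bühlmann 2014; Ghoshal and Honorio 2018), and optimal sample sizes are known for equal variances (Gao, Tai, and Aragam 2022). These results do not cover binomial thinning with Poisson noise.

For that mechanism, Qiao et al. (2024) introduced PB-SCM. Their main result (Theorems 6 and 7 there) orients an edge $i\to j$ from high-order cumulants of $(X_i,X_j)$ in two cases. Either $i$ is a root with at least two directed paths to $j$, or some ancestor with the largest number of paths to $i$ reaches $j$ while avoiding $i$. Xiang et al. (2024) went further with the probability generating function (PGF), recovering the skeleton and orienting local triangles and colliders. Qiao et al. (2026) extended the PGF approach to three-variable patterns with latent confounding. Gao, Cai, and Hara (2026) used conditional generating functions to prove full identifiability when every non-sink has non-Poisson noise. All of these criteria use more than two moments, and to our knowledge none comes with a sample size bound for PB-SCM.

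We determine how much of this information is needed.

1. **All variables observed.** Cumulants of order at most two identify everything that the distribution identifies (Theorems 2 and 3). No faithfulness or genericity is assumed.
2. **Only a pair observed.** This is the information used by the criterion of Qiao et al. (2024). We replace their sufficient condition by a necessary and sufficient one (Theorems 4 and 5), and show that no fixed cumulant order is enough (Theorem 6).
3. **Finite samples.** A second-order algorithm attains the minimax sample size among all procedures (Theorem 7).

## 2 Poisson Branching Structural Causal Model

We recall the model and then record its second moments and its PGF. All proofs are in the supplementary material.

### Problem Formulation

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ vertices, with parent sets $Pa(i)$ and child sets $Ch(i)$. A *root* has no parent and a *sink* has no child. A set is *parent-closed* if it contains all parents of its members. We write $\pi(v,j)$ for the number of directed paths from $v$ to $j$, with $\pi(j,j)=1$.

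**Definition 1 (PB-SCM; Qiao et al. 2024).** A PB-SCM on $G$ is given by
$$X_i=\sum_{j\in Pa(i)}\alpha_{j,i}\circ X_j+\epsilon_i,\qquad \epsilon_i\sim\mathrm{Pois}(\mu_i),$$
with $\alpha_{j,i}\in(0,1]$ and $\mu_i>0$. Here $\alpha\circ X$ is a sum of $X$ Bernoulli$(\alpha)$ variables. All Bernoulli variables and noises are independent.

**Goal:** Recover as much of $G$ as the distribution allows, using cumulants of the lowest possible order and as few samples as possible.

### Preliminary

Let $m_i=\mathbb E X_i$. Define the *normalized covariance* and the *strength* of an edge by
$$\Sigma_{ij}=\frac{\mathrm{Cov}(X_i,X_j)}{\sqrt{m_im_j}},\qquad b_{j,i}=\alpha_{j,i}\sqrt{m_j/m_i},$$
with $b_{j,i}=0$ for non-edges. The means and strengths determine all parameters, since $\mu_i=m_i-\sum_j\alpha_{j,i}m_j$.

**Definition 2 (Weighted DAG).** A weighted DAG is a nonnegative matrix $B=(b_{j,i})$ with acyclic support whose columns $\mathbf b_i$ satisfy $\|\mathbf b_i\|_2<1$. With $\mathbf e_i$ the unit vectors, put
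$$w_i=\frac1{1-\|\mathbf b_i\|_2^2},\qquad K(B)=\sum_i w_i(\mathbf e_i-\mathbf b_i)(\mathbf e_i-\mathbf b_i)^{\top},\qquad \Sigma(B)=K(B)^{-1}.\tag{1}$$

**Lemma 1 (Second moments).** The strengths of a PB-SCM form a weighted DAG $B$, and $\Sigma=\Sigma(B)$. For every weighted DAG and every parent-closed set $S$, we have $\Sigma(B)_{SS}=\Sigma(B_{SS})$.

The next formula is a form of the PGF derived by Xiang et al. (2024).

**Lemma 2 (Generating function).** Define $T_v=z_v\prod_{c\in Ch(v)}(1-\alpha_{v,c}+\alpha_{v,c}T_c)$ recursively from the sinks. Then, for $z\in(0,1]^V$,
$$\log\mathbb E\prod_v z_v^{X_v}=\sum_v\mu_v(T_v-1).$$

## 3 Identifiability

We first show that sinks can essentially be read from the inverse of $\Sigma$. After an example, we use this to treat the fully observed case. We then turn to an observed pair.

Call $u$ *removable* if it is a sink, or if it is a root with exactly one child and that child has no other parent.

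**Theorem 1 (Sink criterion).** Let $B$ be a weighted DAG, let $K=K(B)$, and put
$$\Delta_u=K_{uu}^2-K_{uu}-\sum_{v\ne u}K_{vu}^2 .$$
Then $u$ is removable if and only if $\Delta_u=0$ and $K_{vu}\le0$ for all $v\neq u$.

The proof writes $\Delta_u$ as a sum whose terms are all nonnegative once the sign condition holds. No cancellation is then possible, which is why there are no exceptional parameter values.

### Motivating Example

Take the triangle $1\to2\to3$, $1\to3$, with all coefficients $1/3$ and $\mu=(1,\tfrac23,\tfrac13)$. All means equal $1$, and
$$\Sigma^{-1}=\frac1{56}\begin{pmatrix}71&-13&-24\\-13&71&-24\\-24&-24&72\end{pmatrix}.$$
The graph is complete, so its Markov equivalence class orients nothing. The rule of Ghoshal and Honorio (2018), which takes the smallest diagonal entry as a sink, would choose a wrong vertex. However, $\Delta_1=\Delta_2=5/49$ and $\Delta_3=0$. Thus second moments show that both edges at vertex 3 point into it.

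### Identification When All Variables Are Observed

Call $i\to j$ a *root edge* if $Pa(i)=\emptyset$ and $Pa(j)=\{i\}$. If also $\alpha_{i,j}<1$, a *root reversal* replaces it by $j\to i$, with
$$\mu_j'=m_j,\qquad \alpha'_{j,i}=\alpha_{i,j}m_i/m_j,\qquad \mu_i'=(1-\alpha_{i,j})m_i,\tag{2}$$
and keeps all other parameters. This is the two-variable reversal in Remark 1 of Qiao et al. (2024).

**Theorem 2 (Identification from second-order cumulants).** For two PB-SCMs on $V$, the following are equivalent.

- (a) They have the same means and covariances.
- (b) They have the same distribution.
- (c) One is obtained from the other by a sequence of root reversals.

The substance is that (a) implies the other two. Order two cannot be lowered, because the empty graph can match any means. Statement (c) is analogous to the description of Markov equivalence by covered edge reversals (Chickering 1995).

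Let $U$ be the set of vertices $v$ such that neither $v$ nor any ancestor of $v$ has more than one parent.

**Theorem 3 (Graphical implication).** Means and covariances identify the skeleton and all edge strengths. They identify the direction and coefficient of an edge $i\to j$ unless $j\in U$ and all coefficients on the unique path from a root to $j$ are below $1$. In that remaining case, a PB-SCM with the same distribution contains $j\to i$.

Both conditions of Qiao et al. (2024) give some vertex two paths to $j$, and hence imply $j\notin U$. The colliders oriented by Xiang et al. (2024) also lie outside $U$. So all these orientations are already forced by two moments.

### Identification When Only a Pair Is Observed

Now suppose that $i$ is an ancestor of $j$ and only $(X_i,X_j)$ is observed. As in Qiao et al. (2024), the pair is known to be causally related and the direction is in question.

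**Definition 3 (Pairwise identifiability).** The order of $i,j$ is *pairwise identifiable* if no PB-SCM in which $j$ is an ancestor of $i$, on any finite vertex set, gives the same distribution of $(X_i,X_j)$.

By Lemma 2, $F(x,y)=\log\mathbb E[x^{X_i}y^{X_j}]$ is a polynomial.

**Theorem 4 (Identifiability for a pair).** The order fails to be pairwise identifiable if and only if
$$F(x,y)=\phi(xy+sx+ty)\tag{3}$$
for a univariate polynomial $\phi$ and constants $s,t>0$.

**Theorem 5 (Graphical implication for a pair).** Let $d=\max_v\pi(v,j)$.

- (i) If $d=1$, the order is pairwise identifiable exactly when all coefficients on the path from $i$ to $j$ equal $1$.
- (ii) If $d\ge2$, then for any values of the other parameters, the order is pairwise identifiable for all but at most one value of $\mu_j$.
- (iii) If $\{\pi(v,i):\pi(v,j)=d\}\ne\{0,1,\dots,d\}$, the order is pairwise identifiable at every parameter value.

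Since $F(1,y)$ has degree $d$, the order is generically identifiable exactly when the effect $X_j$ is not Poisson. The exceptional value in (ii) can occur (Section D).

Under either condition of Qiao et al. (2024), some vertex has more paths to $j$ than any vertex has to $i$. Their theorem is thus contained in the case of (iii) where the value $d$ is missing, whereas any missing value suffices.

For instance, add an edge $3\to4$ to the triangle above and observe $(X_3,X_4)$. Their criterion does not apply, because vertex 3 is not a root and every path into 4 passes through it. Here $d=2$ and the set in (iii) is $\{2\}$, so the order is always identifiable.

**Theorem 6 (A pair needs high orders).** Suppose that $i$ is an ancestor of $j$, all coefficients are below $1$, and some vertex has at least $r\ge1$ paths to $i$. Then some PB-SCM containing the edge $j\to i$, possibly with more vertices, gives $(X_i,X_j)$ the same joint cumulants of all orders up to $r$.

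Consider the last two vertices of a complete DAG on $n\ge4$ vertices, with coefficients below $1$. Their order is pairwise identifiable by Theorem 5(iii), but not from pairwise cumulants of order at most $2^{n-3}$. Observing the other variables lowers the required order to two.

## 4 Learning Causal Structure for PB-SCM

The algorithm repeatedly finds a removable vertex, records its parents and deletes it. This scheme follows Ghoshal and Honorio (2018), and the column estimates are a variant of CLIME (Cai, Liu, and Luo 2011). The new ingredient is the test of Theorem 1.

The target is the *pattern* of $G$, obtained by making all edges inside $U$ undirected. When all coefficients are below $1$, Theorem 3 says that the pattern is exactly what is identifiable about $G$.

Let $\mathcal M(n,\beta,L)$ be the class of PB-SCMs on $n$ vertices in which every edge has strength at least $\beta$ and, for every $i$,
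$$m_i\ge 1/L,\qquad w_i\le L,\qquad \sum_j(b_{i,j}+b_{j,i})\le L,\qquad \mathbb E(X_i-m_i)^4\le Lm_i^2 .$$
The second condition holds if $\mu_i\ge m_i/L$, and the third holds if all degrees are at most $L$. Set
$$R=L(1+L)^2,\qquad \eta=\frac{\beta^4}{6R},\qquad \gamma=\frac{\eta}{2R^2}.$$

**Algorithm 1 (Second-order causal discovery).** The input is $N$ independent samples, the constants $\beta,L$, and an error level $\delta$.

1. Estimate the means and covariances by medians of means (Section F), and form $\hat\Sigma$. Set $S=V$.
2. For each $u\in S$, find $\mathbf z^u\in\mathbb R^S$ with $\|\mathbf z^u\|_1\le R$ and $\|\hat\Sigma_{SS}\mathbf z^u-\mathbf e_u\|_\infty\le R\gamma$.
3. Choose any $u$ such that $z^u_v\le\eta$ for all $v\ne u$, and
$$\hat\Delta_u:=(z^u_u)^2-z^u_u-\sum_{v\ne u}(z_v^u)^2\le\beta^4/2 .$$
4. Give $u$ the parents $\{v\in S\setminus\{u\}:z^u_v<-\beta/2\}$ and delete $u$ from $S$. If $S\ne\emptyset$, go to Step 2.
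5. Return the pattern of the resulting DAG.

The algorithm reports failure if a step cannot be carried out.

**Theorem 7 (Optimal sample size).** Let $n\ge4$, $L\ge4$ and $0<\beta,\delta\le1/8$.

- (i) If $N\ge C_L\,\beta^{-8}\log(n/\delta)$, Algorithm 1 returns the correct pattern with probability at least $1-\delta$ for every model in $\mathcal M(n,\beta,L)$. The constant $C_L$ is polynomial in $L$.
- (ii) Every procedure with this guarantee needs $N\ge c\,\beta^{-8}\log(n/\delta)$, where $c>0$ is an absolute constant.

Part (ii) covers likelihood, PGF and high-order cumulant methods. Its hard instances have large means, and we do not claim that the exponent is optimal when the means are also bounded above.

**Complexity Analysis.** Algorithm 1 solves at most $n^2$ linear programs, each with $O(n)$ variables and constraints. With exact moments, one can apply Theorem 1 directly and update the inverse by a Schur complement after each deletion. This takes $O(n^3)$ arithmetic operations for any DAG.

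## 5 Conclusion

In a fully observed PB-SCM, means and covariances carry all the causal information in the distribution, and an algorithm based on them has minimax optimal sample size. High-order cumulants become necessary when only a pair is observed, and for that case we have determined exactly when the order is identifiable. Our positive results for a pair remain valid for larger observed sets, but a complete description for such sets is left open. The results are theoretical, and we have not evaluated the algorithm on data.

## References

- Bhattacharya, R. N.; and Ranga Rao, R. 1976. *Normal Approximation and Asymptotic Expansions*. Wiley.
- Cai, T.; Liu, W.; and Luo, X. 2011. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.
- Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. *UAI*.
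- Gao, M.; Tai, W. M.; and Aragam, B. 2022. Optimal estimation of Gaussian DAG models. *AISTATS*.
- Gao, P.; Cai, M.; and Hara, H. 2026. Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098.
- Ghoshal, A.; and Honorio, J. 2018. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- Lugosi, G.; and Mendelson, S. 2019. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.
- Park, G.; and Raskutti, G. 2015. Learning large-scale Poisson DAG models based on overdispersion scoring. *NeurIPS*.
- Peters, J.; and Bühlmann, P. 2014. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
- Qiao, J.; Xiang, Y.; Chen, Z.; Cai, R.; and Hao, Z. 2024. Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. *AAAI*. arXiv:2403.16523.
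- Qiao, J.; Zeng, Z.; Cai, R.; Chen, Z.; and Hao, Z. 2026. On the identifiability of Poisson branching structural causal model under latent confounding. *ICML*.
- Spirtes, P.; Glymour, C.; and Scheines, R. 2000. *Causation, Prediction, and Search*. MIT Press.
- Xiang, Y.; Qiao, J.; Liang, Z.; Zeng, Z.; Cai, R.; and Hao, Z. 2024. On the identifiability of Poisson branching structural causal model using probability generating function. *NeurIPS*.

# Supplementary Material

## A Proof of Lemma 1 and Lemma 2

**Lemma 1.** Let $Y_i=(X_i-m_i)/\sqrt{m_i}$ and $\zeta=(I-B)^\top Y$. Then
$$\zeta_i=\Big(X_i-\mu_i-\sum_j\alpha_{j,i}X_j\Big)\Big/\sqrt{m_i}.$$
This has conditional mean zero given the variables before $i$ in a causal order, so the $\zeta_i$ are uncorrelated. Averaging the conditional variance gives
$$\mathbb E\zeta_i^2=\frac{\mu_i+\sum_j\alpha_{j,i}(1-\alpha_{j,i})m_j}{m_i}=1-\|\mathbf b_i\|_2^2 .$$
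This is at least $\mu_i/m_i>0$. Hence $B$ is a weighted DAG, and $\Sigma^{-1}=(I-B)\,\mathrm{diag}(w)\,(I-B)^\top=K(B)$.

For any weighted DAG, $\Sigma(B)$ is the covariance of the solution of $Y=B^\top Y+\zeta$, where the $\zeta_i$ are uncorrelated with variances $1/w_i$. If $S$ is parent-closed, the equations indexed by $S$ form the same system for $B_{SS}$. ∎

**Lemma 2.** For a sink $c$,
$$\mathbb E[z_c^{X_c}\mid X_{V\setminus\{c\}}]=e^{\mu_c(z_c-1)}\prod_{v\in Pa(c)}(1-\alpha_{v,c}+\alpha_{v,c}z_c)^{X_v}.$$
Integrating out $X_c$ therefore contributes $\mu_c(T_c-1)$ to the logarithm. It also multiplies $z_v$ by $1-\alpha_{v,c}+\alpha_{v,c}T_c$ for each parent $v$. Induction on $n$ gives the formula. ∎

## B Proof of Theorem 1

Fix $u$, and let $c,c'$ range over its children. By (1), column $u$ of $K$ is
$$K\mathbf e_u=w_u(\mathbf e_u-\mathbf b_u)-\sum_c w_cb_{u,c}(\mathbf e_c-\mathbf b_c).\tag{4}$$
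Let $\tilde{\mathbf b}_c$ be $\mathbf b_c$ with coordinate $u$ set to zero. Let $\mathbf k$ be $-K\mathbf e_u$ with coordinate $u$ set to zero. Define the nonnegative quantities
$$\rho_c=w_cb_{u,c}^2,\qquad \mathbf q_c=w_cb_{u,c}\tilde{\mathbf b}_c,\qquad \mathbf q=\sum_c\mathbf q_c,\qquad \mathbf p=w_u\mathbf b_u+\sum_cw_cb_{u,c}\mathbf e_c .$$
Then $K_{uu}=w_u+\sum_c\rho_c$ and $\mathbf k=\mathbf p-\mathbf q$. In Euclidean norm,
$$\|\mathbf k\|^2=\|\mathbf p\|^2-\|\mathbf q\|^2-2\langle\mathbf q,\mathbf k\rangle .$$
No vertex is both a parent and a child of $u$, and $\|\mathbf b_u\|^2=1-1/w_u$. Therefore
$$\|\mathbf p\|^2=w_u^2-w_u+\sum_c(w_cb_{u,c})^2 .$$
Also $1-\|\tilde{\mathbf b}_c\|^2=1/w_c+b_{u,c}^2$, which gives $(w_cb_{u,c})^2-\|\mathbf q_c\|^2=\rho_c+\rho_c^2$. Combining these,
$$\|\mathbf k\|^2=w_u^2-w_u+\sum_c(\rho_c+\rho_c^2)-2\sum_{c<c'}\langle\mathbf q_c,\mathbf q_{c'}\rangle-2\langle\mathbf q,\mathbf k\rangle .$$
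Subtracting this from $K_{uu}^2-K_{uu}$ yields the key identity
$$\frac{\Delta_u}{2}=(w_u-1)\sum_c\rho_c+\sum_{c<c'}\big(\rho_c\rho_{c'}+\langle\mathbf q_c,\mathbf q_{c'}\rangle\big)+\langle\mathbf q,\mathbf k\rangle .\tag{5}$$

Suppose $u$ is removable. Then $\mathbf q=0$, so $\mathbf k=\mathbf p\ge0$. Either $u$ has no child, or it has one child and $w_u=1$. In both cases (5) gives $\Delta_u=0$.

Conversely, suppose $\mathbf k\ge0$ and $\Delta_u=0$. Every term in (5) is nonnegative, so every term vanishes. Assume $u$ is not a sink. The first term forces $w_u=1$, so $u$ is a root. The second forces $u$ to have only one child $c$. If $c$ had another parent $v$, then (4) would give
$$K_{vu}=w_cb_{u,c}b_{v,c}>0,\tag{6}$$
contrary to $\mathbf k\ge0$. Hence $u$ is removable. ∎

## C Proof of Theorem 2 and Theorem 3

In a weighted DAG, *flipping* a root edge $i\to j$ means replacing it by $j\to i$ with the same weight $b$. The result is a weighted DAG, in which $j\to i$ is a root edge and $w_i,w_j$ are exchanged. Write $B\sim B'$ if the two are connected by flips.

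A flip preserves $K(B)$. Indeed, the terms $i$ and $j$ of (1) add up to
$$\frac{\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top-b(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)}{1-b^2},$$
which is symmetric in $i$ and $j$.

**Lemma 3.** If $K(B)=K(B')$, then $B\sim B'$.

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $u$ be a sink of $B'$. Theorem 1, applied to $B'$ and then to $B$, shows that $u$ is removable in $B$. After at most one flip, we may assume that $u$ is a sink of $B$ too.

By (4), $w_u(\mathbf e_u-\mathbf b_u)=w'_u(\mathbf e_u-\mathbf b'_u)$, so $\mathbf b_u=\mathbf b_u'$. The set $S=V\setminus\{u\}$ is parent-closed in both graphs. Lemma 1 gives $K(B_{SS})=K(B'_{SS})$, so $B_{SS}\sim B'_{SS}$ by induction. Since $u$ is a parent of no vertex, each of these flips is also a flip of the full graph. ∎

**Lemma 4.** The graph $G[U]$ is a forest of trees, each directed away from a root of $G$. We have $B'\sim B$ exactly when $B'$ arises by choosing a new root in each tree and reversing the path from the old root to the new one, keeping all weights. In particular, flips preserve the pattern.

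*Proof.* The set $U$ is the largest parent-closed set whose members have at most one parent. This gives the first claim. The root edges of $G$ are exactly the edges of this forest that leave a root.

After a flip, $U$ is still parent-closed and its members still have at most one parent. So the new set $U$ contains the old one, and the two are equal because the flip can be undone. Thus a flip just moves the root of one tree to a neighbor. The lemma follows, since the root of such a tree determines its orientation. ∎

**Theorem 2.** (c)⇒(b). Both before and after the reversal (2), $(X_i,X_j)$ is distributed as $(Z_1+Z_0,Z_2+Z_0)$. Here $Z_0,Z_1,Z_2$ are independent Poisson variables with means $\alpha_{i,j}m_i$, $(1-\alpha_{i,j})m_i$ and $\mu_j$. The conditional distribution of every other variable given its parents is unchanged, so the joint distribution is unchanged.

(b)⇒(a) is immediate.

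(a)⇒(c). The two models have the same $m$ and $\Sigma$, so $B\sim B'$ by Lemmas 1 and 3. Let $i\to j$ lie on one of the reversed paths of Lemma 4. In the second model, $j$ is the only parent of $i$, and
$$\alpha'_{j,i}m_j=b_{i,j}\sqrt{m_im_j}=\alpha_{i,j}m_i .$$
Thus $0<\mu_i'=(1-\alpha_{i,j})m_i$, and so $\alpha_{i,j}<1$.

We may therefore apply root reversals along each path, starting at the old root. Each one preserves the means and acts on the strengths as a flip. The final model has means $m$ and strengths $B'$, so it is the second model. ∎

**Theorem 3.** By the preceding proof, the PB-SCMs with the given means and covariances are exactly those obtained by moving roots of $G[U]$ along paths whose coefficients are all below $1$. These moves preserve the skeleton and the strengths. An edge $i\to j$ lies on such a path exactly when $j\in U$ and the path from the root to $j$ has all coefficients below $1$. Every other edge keeps its direction and its coefficient $b_{i,j}\sqrt{m_j/m_i}$. ∎

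## D Proof of Theorem 4 and Theorem 5

### The Generating Function of a Pair

In Lemma 2, put $z_i=x$, $z_j=y$ and $z_v=1$ otherwise, so that $F=\sum_v\mu_v(T_v-1)$. Define polynomials $\tilde T_v(\tau,y)$ by $\tilde T_i=\tau$, $\tilde T_j=y$ and
$$\tilde T_v=\prod_{c\in Ch(v)}(1-\alpha_{v,c}+\alpha_{v,c}\tilde T_c)\qquad(v\ne i,j).$$
Let $H=\sum_v\mu_v(\tilde T_v-1)$. Let $\pi^\circ(v)$ count the paths from $v$ to $j$ that do not contain $i$, so that $\pi(v,j)=\pi(v,i)\pi(i,j)+\pi^\circ(v)$.

Path counts add over children, and degrees add under products. Induction from the sinks therefore gives three facts.

- **(P1)** All $T_v$ and $\tilde T_v$ have nonnegative coefficients and value $1$ at $(1,1)$, and $\deg_yT_v=\pi(v,j)$. Moreover $T_j=y$, and $T_i=xg(y)$ for a polynomial $g$ of degree $\pi(i,j)\ge1$.
- **(P2)** $T_v(x,y)=\tilde T_v(xg(y),y)$. Hence $F(x,y)=H(xg(y),y)$.
- **(P3)** The part of $\tilde T_v$ of highest total degree is a positive multiple of $\tau^{\pi(v,i)}y^{\pi^\circ(v)}$.

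In particular, the nonconstant coefficients of $F$ are nonnegative, and the monomial $y$ has coefficient at least $\mu_j>0$.

**Lemma 5 (Realization).** Let $\bar H(x,\tau)=\sum_{(k,l)\ne(0,0)}h_{kl}(x^k\tau^l-1)$ be a finite sum with $h_{kl}\ge0$ and $h_{10},h_{01}>0$. For each $\alpha\in(0,1]$, some PB-SCM with the edge $j\to i$ satisfies
$$\log\mathbb E[x^{X_i}y^{X_j}]=\bar H\big(x,\;y(1-\alpha+\alpha x)\big).$$

*Proof.* Start with the edge $j\to i$ with coefficient $\alpha$. Then $T_i=x$ and $T_j=\tau:=y(1-\alpha+\alpha x)$.

For each $(k,l)$ with $k+l\ge2$ and $h_{kl}>0$, add a root with noise mean $h_{kl}$ and $k+l$ new children. Let $k$ of these children point to $i$ and the other $l$ point to $j$. Give all new edges coefficient $1$. The new root has $T=x^k\tau^l$, and its children have $T=x$ or $T=\tau$.

Give these children small positive noise means. Then choose $\mu_i,\mu_j>0$ so that the total coefficients of $x-1$ and $\tau-1$ are $h_{10}$ and $h_{01}$. Lemma 2 finishes the proof. ∎

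### Proof of Theorem 4

Suppose a reversed model exists. Applying (P1) and (P2) to both models gives
$$F\in\mathcal A:=\mathbb R[xg(y),\,y]\cap\mathbb R[x,\,y\bar g(x)],$$
where $g$ and $\bar g$ are nonconstant, have nonnegative coefficients, and satisfy $g(1)=\bar g(1)=1$.

Let $P\in\mathcal A$ be nonconstant. As a polynomial in $x$, its coefficient of $x^k$ is divisible by $g(y)^k$. The symmetric statement holds for $y^k$ and $\bar g(x)^k$. Hence
$$\deg_yP\ge\deg g\cdot\deg_xP,\qquad \deg_xP\ge\deg\bar g\cdot\deg_yP .$$
It follows that $\deg_xP=\deg_yP\ge1$ and $\deg g=\deg\bar g=1$. Since $F$ is such a polynomial, we can write
$$g(y)=\frac{y+s}{1+s},\qquad \bar g(x)=\frac{x+t}{1+t},\qquad s,t\ge0 .\tag{7}$$

The polynomial $Q=xy+sx+ty$ equals both $x(y+s)+ty$ and $y(x+t)+sx$, so $Q\in\mathcal A$. Let $P\in\mathcal A$ have $\deg_xP=e\ge1$. Its coefficient of $x^e$ is divisible by $(y+s)^e$ and has degree at most $e$. It therefore equals $c(y+s)^e$ for a constant $c$. Then $P-cQ^e$ lies in $\mathcal A$ and has smaller degree in $x$. Elements of $\mathcal A$ with no $x$ are constant, so induction gives $\mathcal A=\mathbb R[Q]$.

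Thus $F=\phi(Q)$. The monomials $y$ and $x$ have coefficients $\phi'(0)t$ and $\phi'(0)s$ in $F$. The first is positive by the original model, and the second by the reversed model. Hence $s,t>0$.

Conversely, assume (3). Since $F(0,y)=\phi(ty)$, the nonconstant coefficients of $\phi$ are nonnegative and $\phi'(0)>0$. The polynomial $\bar H(x,\tau)=\phi(sx+(1+t)\tau)$ has $\bar H(1,1)=F(1,1)=0$, so it satisfies the hypotheses of Lemma 5. With $\alpha=1/(1+t)$ we have $\bar H(x,y(1-\alpha+\alpha x))=F(x,y)$. Lemma 5 gives the reversed model. ∎

### Proof of Theorem 5

(i) If $d=1$, then $H$ is linear by (P3), so $H=h(\tau-1)+h'(y-1)$ with $h\ge\mu_i$ and $h'\ge\mu_j$. Also $g(y)=1-a+ay$, where $a$ is the product of the coefficients on the path from $i$ to $j$. Thus
$$F=ha\,xy+h(1-a)x+h'y+\text{const}.$$
This has the form (3) exactly when $a<1$.

(ii) If (3) holds, then $\deg\phi=\deg_yF=d$. The coefficient of $x^d$ in $F$ is then a nonzero multiple of $(y+s)^d$, and that of $y^d$ is a nonzero multiple of $(x+t)^d$.

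Changing $\mu_j$ adds a multiple of $y-1$ to $F$. For $d\ge2$ this changes neither of these coefficients, so $s$ and $t$ are the same for every $\mu_j$ at which (3) holds. Finally, (3) requires the coefficient of the monomial $y$ to be $t/s$ times that of the monomial $x$. The former is strictly increasing in $\mu_j$, while the latter does not depend on it. So at most one value of $\mu_j$ is possible.

This value can exist. Take $F=Q^2+Q-12$ with $Q=xy+x+y$. Lemma 5, with $\alpha=1/2$ and $Q=x+2\tau$, realizes $F$ with $j\to i$. By symmetry it is also realized with $i\to j$.

(iii) Suppose the order is not pairwise identifiable. Then (3) and (7) hold with the same $s,t>0$, and $\pi(i,j)=1$. By (P2),
$$H(\tau,y)=\phi\big((1+s)\tau+ty\big),$$
because the two polynomials agree whenever $g(y)\neq0$. As $\deg\phi=d$, the part of $H$ of degree $d$ contains $\tau^ky^{d-k}$ for every $0\le k\le d$.

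By (P3), $\tilde T_v$ has total degree $\pi(v,i)+\pi^\circ(v)=\pi(v,j)\le d$. So the monomial $\tau^ky^{d-k}$ can come only from a vertex with $\pi(v,j)=d$ and $\pi(v,i)=k$. Hence the set in (iii) is all of $\{0,\dots,d\}$. ∎

## E Proof of Theorem 6

Write $F=\sum_{(k,l)\in A}f_{kl}(x^ky^l-1)$, with all $f_{kl}>0$ and $(0,0)\notin A$. We know that $(0,1)\in A$. We claim that $A$ also contains every nonzero point of
$$D_r=\{(k,l)\in\mathbb Z^2:0\le l\le k\le r\}.$$

All edge coefficients are below $1$. By induction from the sinks, each factor $1-\alpha_{v,c}+\alpha_{v,c}\tilde T_c(\tau,0)$ therefore has positive coefficients in all degrees $0,\dots,\pi(c,i)$. So $H$ contains $\tau^k$ for $1\le k\le r$. The same induction over the descendants of $i$ shows that $g$ has positive coefficients in all degrees $0,\dots,\pi(i,j)$. Thus $(xg(y))^k$ contains $x^ky^l$ for $0\le l\le k$, and (P2) proves the claim.

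For $\alpha\in[0,1]$ and $h\in\mathbb R^A$, put
$$F_{\alpha,h}(x,y)=\sum_{(k,l)\in A}h_{kl}\big(x^ky^l(1-\alpha+\alpha x)^l-1\big).$$
Let $J_\alpha h$ be the vector of partial derivatives of $F_{\alpha,h}(e^{\theta_1},e^{\theta_2})$ at $\theta=0$, of total orders $1,\dots,r$. The matrix $J_\alpha$ is continuous in $\alpha$, and $J_0f$ lists the cumulants to be matched. Explicitly,
$$J_0h=\Big(\sum_{(k,l)\in A} h_{kl}\,k^pl^q\Big)_{1\le p+q\le r}.$$

The map $J_0$ is onto. Otherwise, a nonzero polynomial in $(k,l)$ of degree at most $r$, with no constant term, would vanish on $A$ and hence on $D_r$. But a polynomial of degree at most $r$ that vanishes on $D_r$ is zero. Indeed, it has $r+1$ zeros on the line $k=r$, so it is divisible by $k-r$. The quotient has degree at most $r-1$ and vanishes on $D_{r-1}$, and induction applies.

For small $\alpha$ we can therefore define
$$h(\alpha)=f+J_\alpha^\top(J_\alpha J_\alpha^\top)^{-1}(J_0-J_\alpha)f .$$
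Then $J_\alpha h(\alpha)=J_0f$, and $h(\alpha)\to f$ as $\alpha\to0$. For small $\alpha>0$, all entries of $h(\alpha)$ are positive, including those indexed by $(1,0)$ and $(0,1)$. Lemma 5 realizes $F_{\alpha,h(\alpha)}$ by a PB-SCM with $j\to i$. ∎

## F Proof of Theorem 7

### Upper Bound

**Estimating $\Sigma$.** We use the median-of-means bound (Lugosi and Mendelson 2019). There is an absolute constant $C$ with the following property. For $\delta'\le1/2$, take $N\ge C\log(1/\delta')$ independent copies of a variable with variance at most $\sigma^2$. The median of $\lceil8\log(1/\delta')\rceil$ block averages is then within $C\sigma\sqrt{\log(1/\delta')/N}$ of the mean, with probability at least $1-\delta'$.

Take $\delta'=\delta/(2n^2)$. Apply the estimator to each $X_i$ to obtain $\hat m_i$. To estimate the covariances, apply it to
$$Z_{ij}=\tfrac12(X_i-X_i')(X_j-X_j'),$$
formed from disjoint pairs $X,X'$ of samples. Divide the result by $\sqrt{\hat m_i\hat m_j}$ to obtain $\hat\Sigma_{ij}$.

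The conditions defining the class give
$$|\Sigma_{ij}|\le L,\qquad \mathrm{Var}(X_i/m_i)\le L^2,\qquad \mathrm{Var}\big(Z_{ij}/\sqrt{m_im_j}\big)\le4L\le L^2 .$$
Let $N\ge C'L^4\gamma^{-2}\log(n/\delta)$ for a large absolute constant $C'$. By a union bound, with probability at least $1-\delta$, every entry has the form
$$\hat\Sigma_{ij}=\frac{\Sigma_{ij}+\theta}{1+\theta'},\qquad |\theta|,|\theta'|\le\frac{\gamma}{4L}.$$
On this event, $|\hat\Sigma_{ij}-\Sigma_{ij}|\le\gamma$ for all $i,j$. Since $\gamma=\beta^4/(12R^3)$, the sample size has the stated form. The rest of the argument is deterministic.

**The invariant.** We show that at each iteration there is a $B^*\sim B$ in which $S$ is parent-closed and every deleted vertex has its recorded parents. Initially $B^*=B$.

Flips preserve the edge strengths and the sums $\sum_j(b_{i,j}+b_{j,i})$, and they permute the $w_i$. So the bounds on these quantities hold for $B^*_{SS}$. Use the notation of Section B for this graph. By Lemma 1, $K=(\Sigma_{SS})^{-1}$. By (4),
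$$\|K\mathbf e_u\|_1\le L(1+L)+L^2(1+L)=R,\qquad \|\mathbf q\|_1\le L^3\le R .$$

The vector $K\mathbf e_u$ is therefore feasible in Step 2. Any feasible $\mathbf z^u$ satisfies
$$\|\mathbf z^u-K\mathbf e_u\|_\infty=\|K(\Sigma_{SS}\mathbf z^u-\mathbf e_u)\|_\infty\le R\cdot2R\gamma=\eta .$$
Consequently $|\hat\Delta_u-\Delta_u|\le(2R+1)\eta\le\beta^4/2$. By Theorem 1, every sink of $B^*_{SS}$ passes Step 3, so a choice is available.

Now let $u$ be any vertex that passes. Then $\Delta_u\le\beta^4$, and all entries of $\mathbf k$ are at least $-2\eta$. Identity (5) gives
$$(w_u-1)\sum_c\rho_c+\sum_{c<c'}\rho_c\rho_{c'}\le\frac{\beta^4}2+2R\eta=\frac56\beta^4 .$$
Each $\rho_c$ is at least $\beta^2$, and $w_u-1\ge\beta^2$ if $u$ has a parent. So $u$ is a sink or a root with one child. If that child had another parent $v$, then (6) would give $K_{vu}\ge\beta^2>2\eta$, which is impossible. Thus $u$ is removable in $B^*_{SS}$.

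If $u$ is not a sink of $B^*_{SS}$, flip its edge. This is a flip of $B^*$ because $S$ is parent-closed, and it changes no parent set outside $S$. Now $K_{vu}=-w_ub_{v,u}$ for $v\in S\setminus\{u\}$. This is at most $-\beta$ for parents of $u$, and zero otherwise. Since $\eta<\beta/2$, Step 4 records exactly these parents, and the invariant is preserved.

The final DAG is therefore the support of some $B^*\sim B$. By Lemma 4, it has the correct pattern.

### Lower Bound

**Two nearly indistinguishable graphs.** Let $a=2\beta\le1/4$ and $a'=a/(1+a^2)\ge\beta$. Consider the diamond with edges $1\to2$, $1\to3$ of coefficient $a$, and edges $2\to4$, $3\to4$ of coefficient $a'$. For a positive integer $\lambda$, take noise means $\lambda(1,\,1-a,\,1-a,\,1-2a')$. All means equal $\lambda$, so strengths equal coefficients, and
$$\Sigma=\begin{pmatrix}1&a&a&2aa'\\a&1&a^2&a\\a&a^2&1&a\\2aa'&a&a&1+\nu\end{pmatrix},\qquad \nu=2(aa')^2\le32\beta^4\le\frac1{128}.$$
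Exchanging the labels 1 and 4 gives a diamond with a different pattern and with $\Sigma'=\Sigma+\mathrm{diag}(\nu,0,0,-\nu)$.

The off-diagonal row sums of $\Sigma$ are at most $5/8$, so its eigenvalues are at least $3/8$. Thus $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ has two nonzero eigenvalues $\theta_1,\theta_2$, each of modulus at most $8\nu/3<1/2$. Using $\theta-\log(1+\theta)\le\theta^2$ on this range,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma)\big)=\frac12\sum_{k=1}^2\big(\theta_k-\log(1+\theta_k)\big)\le10^4\beta^8 .\tag{8}$$

Let $s=\lfloor n/4\rfloor$. Let $M_0$ consist of $s$ disjoint diamonds, with any remaining vertices isolated and of mean $\lambda$. For $1\le l\le s$, obtain $M_l$ by exchanging the labels in the $l$-th diamond. These models have distinct patterns, and their normalized covariances $\Sigma^{(l)}$ do not depend on $\lambda$.

By Lemma 2, a sample from $M_l$ is distributed as a sum of $\lambda$ independent samples from its version with $\lambda=1$. Hence $\mathbb E(X_i-\lambda)^4/\lambda^2\to3(\Sigma^{(l)}_{ii})^2<4$. Also $w_i\le8/7$ and $\sum_j(b_{i,j}+b_{j,i})\le1/2$. So every $M_l$ belongs to $\mathcal M(n,\beta,L)$ for large $\lambda$.

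**Passage to Gaussian data.** The version with $\lambda=1$ has finite moments and gives positive probability to $0$ and to each unit vector. The lattice local limit theorem (Bhattacharya and Ranga Rao 1976, §22) therefore gives
$$\sup_{\mathbf x\in\mathbb Z^n}\Big|\lambda^{n/2}\Pr(X=\mathbf x)-\varphi_l\Big(\frac{\mathbf x-\lambda\mathbf 1}{\sqrt\lambda}\Big)\Big|\to0,$$
where $\varphi_l$ is the density of $\mathcal N(0,\Sigma^{(l)})$.

Let $\xi$ be independent and uniform on $[0,1)^n$. The density of $(X+\xi-\lambda\mathbf 1)/\sqrt\lambda$ then converges pointwise to $\varphi_l$, and by Scheffé's lemma it converges in $L^1$. So the total variation distance between $X$ and $\lfloor\lambda\mathbf 1+\sqrt\lambda Z\rfloor$, with $Z\sim\mathcal N(0,\Sigma^{(l)})$, tends to zero.

**The testing bound.** Fix $N$ and a procedure with error at most $\delta$ on the class. For each large $\lambda$ there is an $l\ge1$ such that, under $M_0$, the procedure returns the pattern of $M_l$ with probability at most $\delta/s$. Pass to a sequence $\lambda\to\infty$ along which $l$ is constant.

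Run the procedure on $N$ Gaussian vectors, scaled and rounded as above. It returns the pattern of $M_l$ with probability at most $\delta/s+o(1)$ under $\Sigma^{(0)}$, and at least $1-\delta-o(1)$ under $\Sigma^{(l)}$.

For any event $E$, the data processing inequality gives $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$. Combining this with (8) and letting $\lambda\to\infty$,
$$10^4\beta^8N\ \ge\ (1-\delta)\log\frac s\delta-\log2\ \ge\ \frac12\log\frac s\delta\ \ge\ \frac14\log\frac n\delta .$$
The last two steps use $\delta\le1/8$, $s/\delta\ge8$ and $n\le8s$. ∎
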